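# The Growth Law of Ambiguity Function Shaping Is Undecidable

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how the best Signal to Interference Ratio (SIR) of a phase-only radar code grows with the code length $N$ in a fixed scene. A scene consists of finitely many scatterers at nonzero lags, each with a Doppler frequency uniformly distributed on an interval with rational endpoints. For each finite phase alphabet, the optimal SIR has order $N$ or order $N^2$, and an algorithm determines which. For continuous phases, no algorithm does so for all scenes, even under the promise that one of these two laws holds. The number of scatterers is part of the input. The proof shows that nulls of the ambiguity function can force a single code to run a Turing machine. As a consequence, there is a scene in which continuous phases attain order $N^2$, while every fixed finite alphabet attains only order $N$.**

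***Index Terms*—Cognitive radar, ambiguity function shaping, phase-only codes, spectral gaps, undecidability.**

## I. Introduction

A radar that knows the range and Doppler location of its interferers can choose a code whose ambiguity function is small there. Aubry, De Maio, Jiang, and Zhang [1] formulated this design as a quartic minimization over continuous or quantized phases, and placed it in an NP-hard class. They plotted the achieved SIR against the code length for two fixed scenes, and attributed its increase to the additional degrees of freedom. Later work has refined the algorithms [2] and treated Doppler intervals without discretization [3]. On the structural side, there are classical bounds on clear regions [4] and recent results on the possible holes of continuous-time ambiguity functions [5].

In this work, we ask where such SIR curves go. Every phase code gives an SIR of order at least $N$, and we will see that none exceeds order $N^2$. Given the scene, can one tell which law the optimal codes follow?

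For quantized phases one can. This rests on the classical fact, going back to Szegő, that finitely valued sequences with a spectral gap are periodic [6], [7]. Du [8] recently used the same mechanism to rule out asymptotically ideal flat-top beams over finite alphabets.

Our main result is that for continuous phases one cannot. The statement concerns all code lengths at once, so it does not follow from hardness at a given length. Undecidability is known for tilings [9], for piecewise affine dynamics [10], [11], and for quantum spin chains [12]. In those settings one is free to choose local rules. A radar scene offers no such freedom: each scatterer only penalizes one frequency band of one lag product of a single sequence. Our contribution is to obtain exact local rules from these nonlocal constraints. We then use Hooper's theorem [13] and a tape encoding in the style of [10], [11]. We know of no earlier undecidability result for ambiguity function shaping.

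Section II gives the model. Section III states the two theorems and the steps of the reduction, and Section IV derives their consequences for the SIR. Section V concludes. The longer proofs are in the Appendix.

### A. Notation

We write $j=\sqrt{-1}$, $e(t)=e^{j2\pi t}$, $\mathbb T=\mathbb R/\mathbb Z$, and $\hat x(\nu)=\sum_n x(n)e(-n\nu)$. The *spectrum* $\operatorname{spec}x$ of a bounded sequence is the support of the distribution $\hat x$. The sequence *avoids* an open set if its spectrum misses that set. A *filter* is a sequence with a smooth transform. A *tone* of frequency $f$ is a sequence $c\,e(fm)$ with $|c|=1$.

## II. System Model & Problem Formulation

A *scene* is a nonempty finite list of scatterers. The $k$-th scatterer has a lag $r_k\ge1$, a power $\sigma_k^2>0$, and a closed Doppler interval $I_k\subset\mathbb T$ with rational endpoints and length in $(0,1)$.

The code $s(0),\dots,s(N-1)$ has entries in the $M$-th roots of unity or, for $M=\infty$, anywhere on the unit circle. Extend it by zero, and define the lag products
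$$u_r(n)=s(n+r)\bar s(n).$$
The interference power at the matched filter output [1, eq. (4)] is
$$\phi(s)=\sum_k\frac{\sigma_k^2}{|I_k|}\int_{I_k}|\hat u_{r_k}(\nu)|^2\,d\nu .\tag{1}$$
We keep these integrals, rather than sampling them on a fixed grid. Let $v_N^M$ be the minimum of (1), and let $\mathrm{SIR}_N^M=N^2/v_N^M$. Implied constants may depend on the scene and on $M$. The powers affect only these constants.

An *infinite code* is a unimodular sequence on $\mathbb Z$. It is *admissible* if each $u_{r_k}$ avoids the interior of $I_k$. It is *clearing* if each $\operatorname{spec}u_{r_k}$ misses $I_k$ itself.

*Lemma 2.1:* Fix a scene and $2\le M\le\infty$. If a clearing code exists over this alphabet, then $v_N^M=\Theta(1)$. If no admissible code exists over it, then $v_N^M=\Theta(N)$.

*Proof:* See Appendix B. ∎

## III. Design Issues

*Theorem 3.1:* Let $2\le M<\infty$. For every scene, $\mathrm{SIR}_N^M=\Theta(N^2)$ if a periodic $M$-ary clearing code exists, and $\mathrm{SIR}_N^M=\Theta(N)$ otherwise. An algorithm decides which case holds. Every admissible $M$-ary code is periodic.

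*Proof:* See Appendix C. ∎

A Turing machine is *immortal* if it runs forever from some state and some infinite tape, and *mortal* otherwise. Hooper [13] proved that immortality is undecidable. By compactness, a mortal machine halts from all configurations within a uniform number of steps. Hence mortality can be confirmed by a finite search, and immortality cannot.

*Theorem 3.2:* From a Turing machine one can compute a scene with unit powers such that:

- if the machine is immortal, there is a clearing code and $\mathrm{SIR}_N^\infty=\Theta(N^2)$;
- if the machine is mortal, there is no admissible code and $\mathrm{SIR}_N^\infty=\Theta(N)$.

In particular, no algorithm distinguishes these two laws on all scenes that obey one of them.

The proof has three steps.

### A. Linkage Systems

A *linkage system* is a finite set of equations
$$\sum_{a\in A}X_a(m+k_a)=0\qquad(m\in\mathbb Z)\tag{2}$$
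in unimodular sequences $X_a$. Each equation has its own set $A$ of distinct unknowns and its own integer delays $k_a\ge0$.

*Proposition 3.3:* There are fixed rationals $h$ and $\gamma\in(0.1,0.11)$, with $1/h$ an integer greater than $1000$, that have the following property. Put $G=(-4h,4h)$. From a Turing machine one can compute a linkage system that has no solution if the machine is mortal. If the machine is immortal, the system has a solution in which every unknown avoids $\gamma+G$.

*Proof:* See Appendix D. ∎

The common gap will allow us to hide an unknown from the scatterers that should not act on it.

### B. Forcing Pilot Tones

Given a period $P$, split an infinite code into *tracks* $s_a(m)=s(Pm+a)$. A set $D\subset\mathbb Z_P$ of positions will carry *data*. The other positions are *pilots*, with nominal frequencies $\omega_a$. Positions in $[-L,L]$ modulo $P$ are *inner*, and the others are *outer*.

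*Proposition 3.4:* Let $L$, a nonempty set $D\subset[-L,L]$, rational frequencies for the inner pilots, an integer $K\ge1$, and a rational $\varepsilon>0$ be given. One can compute $P>4L$, outer frequencies within $h/100$ of $h\mathbb Z$, and a scene with the following properties.

- (a) A code is clearing if its pilot tracks are tones of frequencies $\omega_a$ and its data tracks avoid $G$.
- (b) Every admissible code can be transformed into a code whose pilot tracks are tones of frequencies within $\varepsilon$ of $\omega_a$ and whose data tracks avoid $(-2h,2h)$. The transformation consists of a shift, possibly a time reversal, and multiplication by a chirp. For $1\le r\le KP$, it translates $\operatorname{spec}u_r$ by less than $\varepsilon/P$.

*Proof:* See Appendix E. ∎

In (b), the frequencies are only approximately known, but the pilots are *exact* tones. This is what permits a computation with unbounded memory.

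### C. Wiring the Equations

*Proposition 3.5:* From a linkage system one can compute a scene with the following properties. If the scene has an admissible code, the system has a solution. If the system has a solution whose unknowns all avoid $\gamma+G$, the scene has a clearing code.

*Proof:* See Appendix F. ∎

*Proof of Theorem 3.2:* Apply Proposition 3.3, then Proposition 3.5, then Lemma 2.1. ∎

**Summary.** A first group of scatterers forces most tracks to be tones. Multiplication by these tones exposes chosen bands of the remaining tracks. A second group of scatterers uses this to impose (2), one band at a time.

## IV. Performance Assessment

The first consequence uses Wang's argument for tilings (see [9]): undecidability forces aperiodic instances.

*Corollary 4.1:* There is a scene with $\mathrm{SIR}_N^\infty=\Theta(N^2)$ that has no periodic admissible code. For this scene, $\mathrm{SIR}_N^M=\Theta(N)$ for every fixed finite $M$.

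*Proof:* For a given period, admissibility is a system of polynomial equations with algebraic coefficients, so its solvability is decidable [14]. Suppose that the scene of every immortal machine had a periodic admissible code. A search over periods would then confirm immortality, which is impossible. So the scene of some immortal machine has no such code. Theorem 3.1 gives the last assertion. ∎

In this scene, the loss caused by phase quantization grows linearly with $N$, whatever fixed number of bits is used. The second consequence limits what can be learned from a finite SIR curve.

*Corollary 4.2:* No algorithm assigns to every scene a length $N_0$ such that $v_N^\infty=\Theta(N)$ implies $v_N^\infty\ge\sqrt N$ for all $N\ge N_0$.

*Proof:* For unit powers, each $v_N^\infty$ can be computed to any accuracy. A search for $N\ge N_0$ with $v_N^\infty<\sqrt N$ would therefore confirm immortality. ∎

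## V. Conclusion

We have shown that the growth law of the optimal SIR is decidable for each finite phase alphabet and undecidable for continuous phases. The scenes in the reduction are very large, and we make no claim about scenes with few scatterers. We also leave open whether continuous phases allow growth rates strictly between $N$ and $N^2$.

## Appendix

### A. Spectral Tools

We use the standard relations $\operatorname{spec}\bar x=-\operatorname{spec}x$ and $\operatorname{spec}(xy)\subset\operatorname{spec}x+\operatorname{spec}y$. A sequence avoids $U$ exactly when it is annihilated by all filters whose transforms are supported in $U$. Countably many such filters suffice. We also need two facts.

**(S1)** *A unimodular sequence with spectrum in a closed arc of length less than $1/2$ is a tone* (compare the last section of [7]).

After modulation, the sequence is interpolated by an entire function $F$ of exponential type less than $\pi/2$, bounded on $\mathbb R$. The function $F(z)\overline{F(\bar z)}-1$ has type less than $\pi$ and vanishes on $\mathbb Z$, so it is zero by the sampling theorem. Thus $F$ has no zeros and is an exponential.

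**(S2)** *If $x(\cdot+k)\bar y$ avoids $U$ for all $k\in\mathbb Z$, then $\operatorname{spec}x-\operatorname{spec}y$ misses $U$.*

Otherwise, narrow filters produce nonzero sequences $x',y'$ with $\operatorname{spec}x'-\operatorname{spec}y'\subset U$. Each $x'(\cdot+k)\bar y'$ is an absolutely convergent combination of shifts of the given products. It therefore avoids $U$, and so it vanishes. This cannot hold for all $k$.

The next lemma creates gaps by small changes of phase. Let $\pi_0,\pi_1$ be the indicators of the even and odd integers.

*Lemma A.1:* Let $\kappa$ be a filter with $\hat\kappa=1$ on an open arc $O$ and $\operatorname{supp}\hat\kappa\subset(0,1/4)$. Let $E_0,E_1$ map real sequences with $\|\theta\|_\infty\le1$ to bounded sequences. Suppose that each map $\theta\mapsto\kappa*E_i(\theta)$ has sup norm and Lipschitz constant at most $1/(64\|\kappa\|_1)$. Then, for some $\theta$, both sequences $Y_i=\pi_ie^{j\theta}+E_i(\theta)$ avoid $O$.

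*Proof:* Put
$$R_i=\pi_i(e^{j\theta}-1-j\theta)+E_i(\theta),\qquad f_i=-\kappa*R_i.$$
The map $\theta\mapsto4\sum_i\pi_i\Im f_i$ preserves the ball of radius $1/(8\|\kappa\|_1)$, and has Lipschitz constant at most $9/16$ there. At its fixed point,
$$j\pi_i\theta=\big(1+(-1)^{m+i}\big)(f_i-\bar f_i).$$
Every term on the right except $f_i$ avoids $(0,1/4)$, and so does $\pi_i$. Up to terms avoiding $O$, we therefore have $Y_i=R_i-\kappa*R_i$, which avoids $O$. ∎

### B. Proof of Lemma 2.1

Parseval's identity gives $\phi(s)=O(N)$ for every code.

For a lower bound we use a prediction filter; compare [8, Lemma 4]. Given $\varepsilon>0$, there is a filter $q$ supported on some $[0,\ell]$ such that
$$q(0)=1,\qquad q=q'+q'',\qquad\|q'\|_1<\varepsilon,\qquad\operatorname{supp}\hat q''\subset\operatorname{int}I_1.\tag{3}$$
To see this, take a smooth $\chi$ supported on a proper arc, with $1-\chi$ supported in $\operatorname{int}I_1$. Runge's theorem gives a polynomial with constant term $1$ and modulus less than $1$ on that arc. Let $\hat q$ be a high power of this polynomial, evaluated at $e(-\nu)$, and let $\hat q'=\chi\hat q$. Then $\hat q'$ is small in $C^2$, as required. Such a $q$ can be found by search.

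For a code of length $N>r_1$, (3) gives
$$1=|(q*u_{r_1})(0)|\le\varepsilon+C\phi(s)^{1/2}.$$
Hence $v_N^M$ is bounded below.

Now truncate a clearing code. For each $k$, choose a filter $\kappa$ whose transform equals $1$ on $I_k$ and is supported off the spectrum of the infinite lag product. Its output on the truncated product is bounded by tails of $|\kappa|$, measured from the two ends. The output energy is therefore $O(1)$, so $v_N^M=\Theta(1)$.

Finally, suppose that $\phi(s^{(N)})=o(N)$ along a subsequence. We claim:

**(L)** *Given sets $B_N\subset[0,N)$ with $|B_N|\ge cN$, there are $n_N\in B_N$ such that a subsequence of $s^{(N)}(n_N+\cdot)$ converges pointwise to an admissible code.*

Each filter that tests admissibility has output energy $o(N)$. We can thus choose $n_N$ far from both ends, so that any fixed finite collection of outputs near $n_N$ tends to zero. A diagonal argument proves (L). If no admissible code exists, it follows that $\liminf v_N^M/N>0$. ∎

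### C. Proof of Theorem 3.1

Take $2\varepsilon<|1-e(1/M)|$ in (3). An admissible $M$-ary code satisfies $|q*u_{r_1}|<\varepsilon$. Hence $\ell$ consecutive values of $u_{r_1}$ determine the next one. As a two-sided sequence, $u_{r_1}$ is then periodic, with a period $T_1\le M^\ell$.

The sequence $s(n+r_1T_1)\bar s(n)$ is a product of shifts of $u_{r_1}$, so it has period $T_1$. Consequently $s$ has period $Mr_1T_1$. All admissible $M$-ary codes thus have a computable common period $T$. We can list them and test whether one is clearing. If one is, Lemma 2.1 applies.

Suppose that none is clearing, but that $v_N^M=o(N)$ along a subsequence. By (L), for all but $o(N)$ positions $n$, the optimal code agrees on $[n,n+T+\max r_k]$ with an admissible code $c_n$. Moreover, $c_n=c_{n+1}$ whenever both are defined.

Let $f_{k,\lambda}(n)$ be the amplitude of the spectral line $\lambda\in T^{-1}\mathbb Z/\mathbb Z$ in the lag-$r_k$ product of $c_n$. Set it to zero where $c_n$ is undefined. These functions take values in a fixed finite set and have $o(N)$ jumps. Hence their energy outside any neighborhood of frequency zero is $o(N)$. Also,
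$$u_{r_k}(n)=\sum_\lambda f_{k,\lambda}(n)e(\lambda n)$$
except at $o(N)$ positions.

Every $c_n$ has a line at an endpoint of some $I_k$. Passing to a subsequence, one such amplitude $f=f_{k,\lambda}$ is nonzero at $cN$ positions. Since $\phi=o(N)$, its energy on one side of frequency zero is $o(N)$. After conjugation if necessary, its energy outside $(0,\eta)$ is $o(N)$ for every fixed $\eta>0$.

Choose a polynomial $\Pi$, with no constant or linear term, that equals $1$ at all possible nonzero values of $f$. Take $\eta<1/\deg\Pi$, and let $g$ be the projection of $f$ onto the band $(0,\eta)$. Frequency supports give $\sum_ng(n)^i=0$ for $2\le i\le\deg\Pi$. The M. Riesz theorem gives $\|g\|_{2i-2}\le C\|f\|_{2i-2}$. By Cauchy–Schwarz,
$$\Big|\sum_nf(n)^i\Big|\le C\|f-g\|_2\,N^{1/2}=o(N).$$
This contradicts $\sum_n\Pi(f(n))\ge cN$. ∎

### D. Proof of Proposition 3.3

We may use arbitrary homogeneous equations with rational coefficients. To reach the form (2), clear denominators and repeat terms. Then replace each term by a fresh unknown, using one or two equations $X+X'=0$. This preserves solvability and gaps.

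*1) Bits and Discs:* Introduce sequences $\rho_0,\rho_1,\rho_2$ with $\rho_i(m+1)=\rho_i(m)$ and $\rho_0+\rho_1+\rho_2=0$. By homogeneity we may take $\rho_0=1$. With indices modulo $3$, impose
$$t_i+t_i'+\rho_i=0,\qquad t_0+t_1+t_2=0.$$
At each time, either all $t_i=\rho_{i+1}$ or all $t_i=\rho_{i-1}$. Therefore $(\rho_0-\rho_1-t_1+t_2)/3$ is an arbitrary *bit* in $\{0,1\}$.

A half-sum of two fresh unknowns is an arbitrary *disc variable*, that is, a point of the closed unit disc. Let $b$ be a bit and $F$ a linear expression. For large $C$, requiring both $b\pm F/C$ to be disc variables expresses exactly the implication $b=1\Rightarrow F=0$.

*2) The Machine:* Let the tape symbols be $0,\dots,n-1$. A *move* records a nonhalting pair of state and scanned symbol, together with the symbol found in the next cell visited.

Use one bit per move, with sum $1$ at each time. If move $\mu'$ cannot follow move $\mu$, require $b_\mu(m)+b_{\mu'}(m+1)$ to be a bit. Represent the half-tapes by disc variables $z_L,z_R$. A right move that writes $w$ and finds $a$ imposes
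$$3n\,z_L(m+1)=z_L(m)+3w,\qquad3n\,z_R(m)=z_R(m+1)+3a.$$
Left moves are symmetric.

An infinite run satisfies these equations for $m\ge0$, when a half-tape $a_0a_1\cdots$ is coded as $\sum_i3a_i(3n)^{-i-1}$. A limit of shifts gives a solution on $\mathbb Z$.

Conversely, the equation $3nz=z'+3a$ with $|z'|\le1$ determines both $a$ and $z'$ from $z$. Thus each pop undoes the corresponding push, and a revisited cell returns the symbol last written there. Any solution therefore describes an infinite run. The resulting system $\Sigma_0$ is solvable exactly when the machine is immortal.

*3) Slowing Down:* Let $Q$ be a large even integer. Introduce a clock $\beta$, equal to three times a bit, with $\sum_{i=0}^{Q-1}\beta(m+i)=3\rho_0$. Then $|\beta|=3$ on one residue class modulo $Q$, and $\beta=0$ elsewhere.

For each equation of $\Sigma_0$, let $F$ be its left side with all delays multiplied by $Q$. Replace the equation by the two equations
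$$b_0+b_1+b_2=\beta\pm F/C,\tag{4}$$
with fresh unimodular unknowns for each sign. Where $|\beta|=3$, these force $F=0$. A solution of the new system therefore restricts to a solution of $\Sigma_0$.

*4) Creating the Gap:* Let $\gamma\in(0.1,0.11)$ be an odd multiple of $1/(2Q)$, and put $h=1/(16Q)$. All $Q$-periodic sequences avoid $\gamma+G$.

Take $\hat\kappa(\nu)=\psi(Q(\nu-\gamma))$, where $\psi$ is a fixed smooth bump equal to $1$ on $[-1/4,1/4]$. Then $\|\kappa\|_1=O(1)$, while the sum of $|\kappa|$ over any residue class modulo $Q$ is $O(1/Q)$. Fix $Q$ large, independently of the machine. Terms of bounded size and Lipschitz constant that are supported on $Q\mathbb Z$ then use at most half of the allowance in Lemma A.1.

Suppose that $\Sigma_0$ is solvable. Choose the clock unknowns $Q$-periodic, with $\beta=3$ on $Q\mathbb Z$. For each unknown $X$ of $\Sigma_0$, apply Lemma A.1 with
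$$E_0=\mathbf 1_{Q\mathbb Z}\big(X(\cdot/Q)-e^{j\theta}\big),\qquad E_1=0.$$
The sum $Y_0+Y_1$ is unimodular, avoids $\gamma+G$, and equals $X(m/Q)$ on $Q\mathbb Z$. With these values, each $F$ avoids $\gamma+G$ and vanishes on $Q\mathbb Z$.

It remains to solve (4). On $Q\mathbb Z$, put $b_i=1$. Elsewhere, put $b_0=e^{j\theta}$ and let $\zeta=e(1/3)$. Choose the solution $(b_1,b_2)$ near $e^{j\theta}(\zeta,\zeta^2)$ at even times, and near $e^{j\theta}(\zeta^2,\zeta)$ at odd times. The deviations from these values, and their derivatives in $\theta$, are $O(1/C)$. For large $C$, Lemma A.1 therefore applies to
$$Y_0=\tfrac13(b_0+\zeta^{2}b_1+\zeta b_2),\qquad Y_1=\tfrac13(b_0+\zeta b_1+\zeta^2b_2).$$
Each $b_i$ is a linear combination of $Y_0$, $Y_1$, and $\beta\pm F/C$. Hence it avoids $\gamma+G$. ∎

### E. Proof of Proposition 3.4

*1) The Frequency Plan:* Take $P$ to be a large prime. At the outer positions, set $\omega_a=c_a+1/q_a$ with $c_a\in h\mathbb Z/\mathbb Z$. The $q_a>100/h$ are distinct primes that divide no denominator of an inner frequency.

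For $d\in D-D$, put $V_d=\emptyset$. For other $d\in\mathbb Z_P$, put
$$V_d=\bigcap_{a\in D}\big((\omega_{a+d}+G)\cap(G-\omega_{a-d})\big).$$
A *line of lag $d$* is a difference $\omega_{x+d}-\omega_x$ of two pilot frequencies. Let $U_d$ be $V_d$ with these lines removed. Then $V_{-d}=-V_d$ and $U_{-d}=-U_d$.

A *type* $\vartheta=(\epsilon,t)$, with $\epsilon=\pm1$ and $t\in\mathbb Z_P$, describes the shifted or reversed plan $\omega^\vartheta_a=\epsilon\,\omega_{t+\epsilon a}$. A difference of two distinct outer frequencies determines both of their indices. Hence two different types cannot agree up to a constant at three positions that are outer for both.

For $\eta\ne0$, let $\Gamma_\eta$ be the directed graph on the pilots with an edge $a\to b$ when $\omega_a-\omega_b+\eta\in U_{a-b}$. In $\Gamma_0$, use the condition $\omega_a-\omega_b\in V_{a-b}$ instead.

*Lemma A.2:* One can compute a plan with the following properties.

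- (i) If $\xi:\mathbb Z_P\to\mathbb T$ satisfies $\xi_a-\xi_b\notin U_{a-b}$ for all $a,b$, then, for some type $\vartheta$, the difference $\xi-\omega^\vartheta$ is constant on the pilots of that type.
- (ii) Every $\Gamma_\eta$ is strongly connected.
- (iii) For $a\in D$ and $|\eta|\le2h$, some pilot $b$ satisfies $\eta-\omega_b\in U_{a-b}$.

*Proof:* These properties are decidable for rational data, so it suffices to prove existence. Choose the $c_a$ independently and uniformly, and put $p=h^{2|D|}$.

For a grid point $c$, let $\mathcal G_c$ be the set of $d$ such that, for all $a\in D$, the positions $a\pm d$ are outer and $c_{a\pm d}=\pm c$. For such $d$, we have $V_d\supset c+[-3h,3h]$.

Each unnormalized Fourier coefficient of $\mathbf 1_{\mathcal G_c}-p$ has mean $O(1)$. It changes by $O(1)$ when one $c_a$ changes. By the bounded differences inequality [15], all these coefficients are at most $P^{2/3}$ with probability tending to one.

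Similarly, fix a pilot $a$ and a grid point $c$. The number of outer $b$ with $a-b\in\mathcal G_{c-c_b}$ has mean $pP+O(1)$, because the positions involved are distinct for all but $O(1)$ values of $b$. With probability tending to one, all these counts are at least $pP/2$. Fix such an outcome. We obtain three estimates.

**(E1)** *For any $A,B\subset\mathbb Z_P$ and any frequencies $(\xi_a)_{a\in A}$, $(\xi'_b)_{b\in B}$, at least $ph^2|A||B|-o(P^2)$ pairs satisfy $\xi_a-\xi'_b\in V_{a-b}$.* Restrict each set to a fraction at least $h$ on which the nearest grid point is constant. Then count differences in the appropriate $\mathcal G_c$ using the Fourier bound.

**(E2)** *For any pilot $a$ and any $\xi\in\mathbb T$, at least $pP/2$ outer $b$ satisfy $\xi-\omega_b\in V_{a-b}$.* Use the grid point nearest to $\xi$.

**(E3)** *If $a\in D$ or $\xi\ne\omega_a$, then $\xi-\omega_b$ is a line of lag $a-b$ for at most three outer $b$.* Indeed, $\xi=\omega_b+\omega_{x+a-b}-\omega_x$ with $x\ne b$. So $q_b$ divides the denominator of $\xi$, and this denominator contains at most three of our primes.

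For (iii), take $b\in a-\mathcal G_0$ and use (E3).

For (ii), (E2) and (E3) give out-degrees at least $pP/3$. The same holds for in-degrees, since reversing $\Gamma_\eta$ gives $\Gamma_{-\eta}$. If no edge leaves a nonempty proper set of pilots, then both that set and its complement have at least $pP/3$ elements. Now (E1) and (E3) produce an edge leaving it, a contradiction.

For (i), (E1) gives at least $cP^2$ pairs with $\xi_a-\xi_b\in V_{a-b}$. Each of these differences must be a line. By Cauchy–Schwarz, there are $u\ne v$ and at least $c'P$ positions $z\notin\{u,v\}$ for which
$$\xi_z-\xi_u=\omega_{x+z-u}-\omega_x,\qquad\xi_z-\xi_v=\omega_{y+z-v}-\omega_y,$$
with $x,y$ depending on $z$.

Let $E$ consist of the inner positions and the at most four positions whose primes divide the denominator of $\xi_v-\xi_u$. Subtract the two equations. If none of the four indices on the right lay in $E$, they would cancel in pairs, which forces $z=u$ or $u=v$. Hence, for at least $c''P$ values of $z$, the same one of these four indices equals the same element of $E$. On those $z$, the function $\xi$ agrees up to a constant with one type. The constants $c,c',c''>0$ do not depend on $P$.

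The hypothesis of (i) is invariant under shifts, under adding a constant, and under $\xi_a\mapsto-\xi_{-a}$. We may thus assume that $\xi_a=\omega_a$ on a set $A$ of at least $c''P/2$ outer pilots. Let $B$ be the set of pilots where $\xi_a\ne\omega_a$.

If $a\in B$, then (E2) and (E3) give at least $pP/3$ pilots $b$ with $\xi_a-\omega_b\in U_{a-b}$. All of them must lie in $B$. Then (E1) gives order $P^2$ pairs in $B\times A$ whose differences must be lines, while (E3) allows at most $3P$. Thus $B$ is empty. ∎

*2) The Scene:* Let $R\ge2P$ and $\delta=1/R$. At each lag $1\le r\le R$, use as Doppler intervals the nondegenerate components of
$$\{\nu:\operatorname{dist}(P\nu,\mathbb T\setminus U_r)\ge\delta\}.$$
For any open set $U$, the product $u_r$ avoids $\{\nu:P\nu\in U\}$ exactly when all track products $s_{a+r}\bar s_a$ avoid $U$. This follows by modulating $u_r$ by multiples of $1/P$ and taking linear combinations. Property (a) now follows from the definition of $U_r$.

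*3) Approximate Tones:* The sets $\mathcal X_R$ of admissible codes are compact, shift invariant, and decreasing in $R$. Let $s$ lie in their intersection. By (S2), every selection $\xi_a\in\operatorname{spec}s_a$ satisfies the hypothesis of Lemma A.2(i). Changing one entry of a selection cannot change its type or its constant. So, for some $\vartheta$, the pilot tracks of that type have one-point spectra. They are tones of frequencies $\omega_a^\vartheta$ plus a common constant.

Fix $\varepsilon'>0$. By compactness, for large $R$ every $s\in\mathcal X_R$ satisfies
$$\big|u_P(a)\bar u_P(b)-e(\omega_a^\vartheta-\omega_b^\vartheta)\big|<\varepsilon'\tag{5}$$
for some type $\vartheta$ and all its pilots $a,b\in[0,2P)$.

Such an $R$ can be computed. The codes in $\mathcal X_R$ that violate this statement are defined by a computable sequence of closed conditions in a compact product of circles. If there are none, finitely many conditions already conflict at finite precision. A search over $R$, conditions, and precision therefore terminates.

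By shift invariance, (5) holds on every block of $2P$ consecutive integers. If $\varepsilon'$ is small, adjacent blocks must have the same type. Shifts and time reversal preserve every $\operatorname{spec}u_r$, so we may assume that this type is the original plan. For pilots $a,b\in[0,2P)$, define
$$y_{ab}(m)=s_a(m)\bar s_b(m)\,e(-(\omega_a-\omega_b)m).$$
Then $|y_{ab}(m+1)-y_{ab}(m)|<\varepsilon'$ for all $m$.

*4) Exact Tones:* Lift the graphs $\Gamma_\eta$ to the pilots in $[0,2P)$, joining two positions whenever their residues are joined. They remain strongly connected. All constants below are computable from the plan and independent of $R$.

There is $\eta_0>0$ such that, for small $\delta$ and every edge of $\Gamma_0$, the sequence $y_{ab}$ avoids $\{\delta<|\eta|<2\eta_0\}$. Fix a filter $\kappa$ whose transform equals $1$ on $[-\eta_0,\eta_0]$ and is supported in $(-2\eta_0,2\eta_0)$. On these edges, $\kappa*y_{ab}$ has spectrum in $[-\delta,\delta]$, and
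$$\tau:=\max_{a\to b\text{ in }\Gamma_0}\|y_{ab}-\kappa*y_{ab}\|_\infty\le C\varepsilon'.$$
Multiplying along paths of $\Gamma_0$, we obtain for *every* pair a decomposition
$$y_{ab}=\Lambda_{ab}+H_{ab},\qquad\operatorname{spec}\Lambda_{ab}\subset[-2P\delta,2P\delta],\qquad\|H_{ab}\|_\infty\le C\tau.$$

Cover $\{|\eta|\ge\eta_0\}$ by finitely many small open arcs $O$, with centers $\eta(O)$. We can choose them so that, for small $\delta$, every $y_{ab}$ on an edge of $\Gamma_{\eta(O)}$ avoids a fixed neighborhood of $\bar O$. We take this neighborhood away from zero. The corresponding $H_{ab}$ then avoid it as well.

Write any $y_{ab}$ as a product along a path of $\Gamma_{\eta(O)}$, and expand each factor as $\Lambda+H$. For small $\delta$, all terms with at most one factor $H$ avoid $O$. The other terms have total norm at most $C\tau^2$. A smooth partition of $1-\hat\kappa$ subordinate to the arcs now gives
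$$\tau\le C\tau^2.$$
For sufficiently small $\varepsilon'$, this forces $\tau=0$. By (S1) and connectivity, all $y_{ab}$ are tones of frequency $O(\delta)$.

In particular, $s_a(m+1)\bar s_a(m)=y_{a+P,a}(m)$ is a tone of some frequency $\alpha=O(\delta)$. Multiply $s$ by $e(-\alpha n^2/(2P^2)-\alpha'n)$, with a suitable $\alpha'$. Every pilot track becomes a tone of frequency $\omega_a+O(\delta)$, and $\operatorname{spec}u_r$ moves by $-\alpha r/P^2$.

Finally, Lemma A.2(iii) and compactness of $[-2h,2h]$ show that the data tracks avoid $(-2h,2h)$ when $\delta$ is small. Taking $R$ large proves (b). ∎

### F. Proof of Proposition 3.5

*1) Layout:* Let $W=\{w\in(h/4)\mathbb Z/\mathbb Z:|w|\ge h\}$. Let $n_0$ be an integer, depending only on $h$, to be fixed below. Assign distinct powers of ten to the following objects:

- a label $a$ for each unknown;
- a label $b$ for each pair consisting of an equation and a frequency $w\in W$;
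- a set $R(b,a)$ of $n_0$ *register* labels $p$, for each $b$ and each unknown $a$ in its equation.

The data positions are the labels $a$ and $p$. The inner pilots are of four kinds:

- a *selector* at each $-b$, of frequency $w$;
- *references* at $p+b$ and $p+b+a$ for $p\in R(b,a)$, of frequency $-\gamma$;
- two *locks* at $t_\Delta$ and $t_\Delta+\Delta$, of frequency $-\gamma+h/2$, for each positive difference $\Delta$ of reference positions;
- *idle* pilots, of frequency zero, everywhere else.

The $t_\Delta$ are distinct powers of ten exceeding $100$ times all earlier positions. Put $L=10\max t_\Delta$. Apply Proposition 3.4 with $\varepsilon=h/100$ and $K=2+\max k_a$.

Add scatterers with Doppler interval $[h/(4P),3h/(4P)]$ at the following lags:

- $b$, for each label $b$;
- $b+a+Pk_a$, for each term of the equation of $b$;
- $t_\Delta-x$ and $t_\Delta-x+P$, whenever $x$ and $x+\Delta$ are references.

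For a sequence $Y$, let $Y^{[x]}$ equal $Y(m)$ at $Pm+x$ and zero elsewhere. Its transform is $e(-x\nu)\hat Y(P\nu)$. Put $O=(h/8,7h/8)$, and write $\equiv$ for equality up to terms that avoid $O/P$.

Consider a code of the form in Proposition 3.4(a) or (b). At the added lags, every track product involving an idle or outer pilot avoids $O$. Indeed, it is one of the following:

- a tone near $h\mathbb Z$;
- a tone near $\pm w$, $\pm\gamma$, or $\pm(\gamma-h/2)$;
- a data track or its conjugate, shifted in frequency by at most $\varepsilon$.

Uniqueness of decimal expansions identifies all the other products. With $Z_p=s_{p+b}\bar s_p$ and $t=t_\Delta$, we obtain
$$u_b\equiv\sum_a\sum_{p\in R(b,a)}Z_p^{[p]},\tag{6}$$
$$u_{b+a+Pk_a}\equiv\big(s_a(\cdot+k_a)\bar s_{-b}\big)^{[-b]}+\sum_{p\in R(b,a)}\big(s_{p+b+a}(\cdot+k_a)\bar s_p\big)^{[p]},\tag{7}$$
$$u_{t-x+Pk}\equiv\big(s_t(\cdot+k)\bar s_x\big)^{[x]}+\big(s_{t+\Delta}(\cdot+k)\bar s_{x+\Delta}\big)^{[x+\Delta]},\quad k=0,1.\tag{8}$$

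*2) From a Code to a Solution:* Transform an admissible code as in Proposition 3.4(b). The right sides of (6)–(8) then avoid $J/P$, where $J=(h/4+\varepsilon,3h/4-\varepsilon)$.

Each term of (8) has exactly one spectral line in $J/P$. The two lines must coincide, say at $\mu/P$, and cancel for both $k=0$ and $k=1$. Comparing the two cancellations shows that $s_t$ and $s_{t+\Delta}$ have the same frequency. Hence so do $s_x$ and $s_{x+\Delta}$.

All references therefore have one frequency $f$, and $\mu$ depends only on $\Delta$. The cancellation also gives
$$s_{x+\Delta}\bar s_x=-e(-\Delta\mu/P)\,s_{t+\Delta}\bar s_t=:g_\Delta,$$
a unimodular constant depending only on $\Delta$. The sum in (7) is consequently $g_ae(k_af)\sum_pZ_p^{[p]}$.

Divide (7) by $g_ae(k_af)$, sum over the terms of the equation, and subtract (6). With
$$F(m)=\sum_a\bar g_a\,e(-k_af)\,s_a(m+k_a),$$
we find that $F\bar s_{-b}$ avoids $J$. Thus $F$ avoids $w+(h/4+2\varepsilon,3h/4-2\varepsilon)$ for every $w\in W$. It also avoids $(-2h,2h)$, because each $s_a$ does. These arcs cover $\mathbb T$, so $F=0$. Hence
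$$X_a(m)=\bar g_a\,e(-fm)\,s_a(m)$$
solves the linkage system.

*3) From a Solution to a Code:* Suppose that all $X_a$ avoid $\gamma+G$. Put $s_a(m)=e(-\gamma m)X_a(m)$, which avoids $G$. Give each pilot its nominal frequency and phase factor $1$, except that
$$s_{t_\Delta+\Delta}=-e(\Delta h/(2P))\,s_{t_\Delta}.$$
The two lines in (8) then cancel.

For each $b$ and each term of its equation, put $Y_a(m)=e(-(\gamma+w)m)X_a(m+k_a)$. Then $\sum_aY_a=0$. Fix a smooth $\psi$ that equals $1$ on $O$ and is supported in $(0,h)$. Define filters by
$$\hat\psi_p(\xi)=e((p+b)\xi/P)\,\psi(\xi).$$
Since $p+b<P$, their $\ell^1$ norms are bounded in terms of $h$ alone.

For large $n_0$, there is a unimodular $Z_p$ such that
$$Z_p+n_0^{-1}\,\psi_p*Y_a\quad\text{avoids }(-0.12,\,0.01).$$
To obtain it, modulate by $e(0.15m)$ and apply Lemma A.1, with $E_0$ the modulated second term and $E_1=0$.

This arc contains both $O$ and $-\gamma+G$, while $\psi_p*Y_a$ has spectrum in $(0,h)$. So $Z_p$ avoids $-\gamma+G$, and the register track $s_p(m)=e(-\gamma m)\bar Z_p(m)$ avoids $G$. Moreover,
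$$Z_p^{[p]}\equiv-n_0^{-1}\,Y_a^{[-b]}.$$
It follows that (7) avoids $O/P$. So does (6), since $\sum_aY_a=0$. The added Doppler interval lies inside $O/P$, so the code clears the added scatterers. It clears the others by Proposition 3.4(a). ∎
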